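\documentclass[11pt,letterpaper]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbf{E}}
\newcommand{\OO}{\mathbf{O}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\LW}{\text{\normalfont LW}}
\newcommand{\SW}{\text{\normalfont SW}}
\newcommand{\poa}{\text{\normalfont PoA}}
\newcommand{\pos}{\text{\normalfont PoS}}

\title{\bf Beyond liquid welfare:\\ what auctions can guarantee under budget constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The efficiency of auctions with budgets is usually measured by the liquid welfare, which ignores all value above an agent's budget. We determine, up to constant factors, which stronger guarantees are possible. We consider every benchmark that satisfies four basic axioms, evaluated on the agents' interim expected values; social and liquid welfare are the two extremes of this class. For independent agents with subadditive valuations and private budgets, one prior-free auction is near-optimal for all these benchmarks at once. It tosses a coin between raffling each item in proportion to the bids and giving everything to a random agent. Its Bayesian price of anarchy is within an absolute constant of the best worst-case ratio of any mechanism without a deficit, even one that sells a single item, knows the prior and the budgets, and selects its equilibrium. We also identify the strongest attainable benchmarks. In particular, the social welfare at every equilibrium of the raffle is a constant fraction of the optimum of $\sum_i\min\{v_i,\sqrt{v_ic_i}\}$, where $v_i$ is the expected value and $c_i$ the budget of agent $i$, and no essentially larger benchmark in the class admits such a guarantee.
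\end{abstract}

\section{Introduction}\label{sec:intro}
We consider the sale of indivisible items to agents who have combinatorial preferences and limited funds. Without budgets, there is an accepted way to judge an auction: one compares the {\em social welfare} at equilibrium, that is, the total value of the agents, with the maximum possible. By this measure, selling the items separately loses only a constant factor when the valuations are subadditive~\citep{FFGL13}. With budgets, an agent who values an item enormously may be unable to show it, and every mechanism can lose a factor proportional to the number of agents.

The standard response, due to \citet{DP14} and \citet{ST13}, is to count each agent's value only up to her budget. The resulting benchmark is the {\em liquid welfare}. \citet{V20} proved that, for subadditive agents who bid conservatively, the pure equilibria of a large class of item-by-item auctions achieve half of the optimal liquid welfare. He also asked whether complex auctions, or knowledge of the budgets, can help, and gave lower bounds for VCG and for simple auctions with known budgets. Any answer to these questions depends on the benchmark, however, and the liquid welfare can hide very large differences between auctions.

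\begin{example}\label{ex:intro}
Two agents compete for one item. Their values are $\lambda\ge 4$ and $4$, and their budgets are $1$ and $2$. In a second price auction with bids limited by the budgets and a fixed tie-breaking order, the second agent wins at every pure equilibrium. The social welfare is $4$ and the liquid welfare is $2$. Suppose instead that the agents pay their bids and the winner is drawn with probability proportional to her bid. It is then an equilibrium for both to bid $1$, and their expected values are $\lambda/2$ and $2$. The social welfare has improved by a factor that grows with $\lambda$, while the liquid welfare of the expected values has only moved from $2$ to $3$. \qed
\end{example}

Thus, some of the value above the budgets can be recovered, although not all of it. How much can be guaranteed? Do simple auctions remain competitive under a more demanding benchmark, or do they look good only because the liquid welfare asks for little? \citet{DP14} already pointed to the development of other efficiency notions as an important direction. Here we treat a whole class of such notions at once.

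\subsection{Our contribution}
We study $n$ agents with independent private types, each consisting of a subadditive valuation and a hard budget. A {\em benchmark} is a function of the agents' values and budgets that is monotone, scales with the currency, is unchanged when an agent is split into proportional parts, and ignores budget in excess of value. It need not be concave or additive over the agents. We evaluate it on the expected value of each type, and the optimum may use lotteries. We allow one benchmark $W$ for the optimum and another, $W'$, for the equilibrium. This includes the classical price of anarchy, the liquid price of anarchy, and the comparison of social with liquid welfare made by \citet{ST13}.

The auction that we analyze is the {\em raffle} of Example~\ref{ex:intro}, run independently for every item. The {\em mixed raffle} runs it with probability $1/2$, and otherwise gives all items to a random agent. Neither auction uses any information about the prior, the budgets or the benchmarks.

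Our main result is that an explicit quantity $R_n(W,W')$, whose definition involves no game, determines the best possible guarantee. The Bayesian price of anarchy of the mixed raffle is at most $48R_n$, and that of the raffle is at most $24\sup_n R_n$; see Section~\ref{sec:upper}. No mechanism without a deficit has a worst-case ratio below $R_n/6$, even at its best equilibrium, for one item and identically distributed agents with a known common budget; see Section~\ref{sec:lower}. Hence, {\em for every pair of benchmarks, complex rules, prior information and known budgets together improve on the worst-case guarantee of the mixed raffle by at most an absolute constant factor}.

In Section~\ref{sec:strongest} we use this to find the strongest guarantees. They are expressed through the benchmarks
$$W_s=\sum_i\min\big\{v_i,\;v_i^{1/s}c_i^{1-1/s}\big\},\qquad s=1,2,\dots,$$
which decrease from the social welfare ($s=1$) to the liquid welfare ($s\to\infty$).
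\begin{itemize}
\item At every equilibrium of the raffle, $W_s$ is at least $1/24$ of the optimal $W_{s+1}$. In particular, the social welfare is at least $1/24$ of the optimal $W_2$, which caps a value at its geometric mean with the budget. Every benchmark that the equilibrium social welfare can always match within a constant is $O(W_2)$.
\item When both sides use the same benchmark, the raffle has price of anarchy at most $24\rho$ for $\min_s\rho^{s-1}W_s$, for every $\rho>1$. Every benchmark that admits a constant ratio is at most a constant multiple of one of these.
\item A benchmark $\sum_i c_if(v_i/c_i)$ admits a constant ratio if and only if $f(\tau z)=O(\tau+f(z))$ for $\tau,z\ge1$. The fastest possible growth of $f$ is $\exp(\Theta(\sqrt{\ln z}))$.
\end{itemize}
The use of expected values is essential. If a benchmark is evaluated on realized values, then either it is within a constant of the liquid welfare, or every mechanism can lose a factor of $n/6$ (Theorem~\ref{thm:realized}).

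These are worst-case comparisons. In Section~\ref{sec:known} we add a prior-by-prior comparison for the social welfare itself, under further assumptions. Suppose that the agents are identically distributed with a common budget, their valuations are subadditive over independent items, and the value for all items exceeds $K$ times the budget with probability at most $1/4$. Then every equilibrium of the raffle achieves an $\Omega(1/K)$ fraction of the social welfare of the best mechanism with non-negative payments.

\subsection{Other related work}
The raffle is the lottery contest of \citet{T80}; for divisible resources it is the proportional mechanism of \citet{K97}. \citet{CV16} and \citet{CST16} proved constant bounds on the liquid price of anarchy of the latter. We claim no novelty for the existence of a constant bound in the special case of liquid welfare, and our constants are larger than theirs. The work closest in spirit is that of \citet{CV18}. They showed that the proportional mechanism is almost optimal among scalar-signal mechanisms for one resource, for liquid welfare and pure equilibria, by reducing to worst-case instances of a canonical form. \citet{AFGR17} and \citet{FLP19} studied the liquid welfare of realized values, for simultaneous and for truthful auctions, respectively. See \citet{KST26} for recent tight liquid welfare guarantees.

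\citet{R14} proved optimality results for simple auctions within the class of mechanisms with limited communication. Our lower bounds come from incentives and do not restrict communication. Approximating many objectives with one solution was studied, without incentives, by \citet{GM06}. \citet{BGM17} analyzed proportional sharing for the Nash welfare when money has no intrinsic value.

The best social welfare achievable for a given prior under budgets has been studied for single-item and related settings by \citet{M00}, \citet{CMM11} and \citet{FHL23}. For many items, \citet{CLW26} and \citet{GLT26} give constant approximations for a different objective, the consumer surplus.

\section{Preliminaries}\label{sec:prelim}
There is a set $M$ of $m$ items and there are $n$ players. Each player draws a private {\em type} from her own finite set, independently of the others. Type $t$ has probability $\pi_t>0$, a budget $c_t>0$, and a valuation $v_t:2^M\to\mathbb{R}_{\ge0}$ with $v_t(\varnothing)=0$. Valuations are monotone and {\em subadditive}: $v_t(S\cup J)\le v_t(S)+v_t(J)$. We write $v_t(j)$ for $v_t(\{j\})$. Two types may share a valuation and a budget, and a player's values and budget may be arbitrarily correlated. Utility is value minus payment, or $-\infty$ if the payment exceeds the budget.

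A {\em mechanism} maps the players' actions, from arbitrary action sets, to a random allocation and random payments. Items may remain unallocated. An {\em equilibrium} is a mixed Bayes-Nash equilibrium in which the budgets are respected. Payments may be negative, but we always require that there is {\em no deficit}: the expected total payment at equilibrium is non-negative.

In the {\em raffle}, player $i$ submits a bid $b_{ij}\ge0$ for each item $j$ and pays $\sum_jb_{ij}$. Independently for each $j$, she receives the item with probability $b_{ij}/\sum_\ell b_{\ell j}$. An item without positive bids is not allocated. The {\em mixed raffle} tosses a fair coin before bidding starts, and either runs the raffle or gives $M$ for free to a uniformly random player. The two auctions have the same equilibrium bids.

An {\em allocation rule} maps the types of all players to a random allocation, with no regard for incentives. Given such a rule, or an equilibrium, let $V_t$ be the expected value obtained by type $t$. Its {\em profile} is the multiset of pairs $(\pi_tV_t,\pi_tc_t)$, where $t$ ranges over the types of all players. With complete information and a deterministic allocation, this is just the list of the players' values and budgets.

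A {\em benchmark} $W$ assigns a non-negative number to every finite multiset of pairs $(v,c)$ with $v\ge0$ and $c>0$. It is normalized so that $W(\{(1,1)\})=1$, and it satisfies the following axioms.
\begin{itemize}
\item {\em Monotonicity.} Increasing a value or a budget does not decrease $W$.
\item {\em Scaling.} Multiplying all values and budgets by $\alpha>0$ multiplies $W$ by $\alpha$.
\item {\em Splitting.} For $0<\alpha<1$, replacing $(v,c)$ by the two pairs $\alpha(v,c)$ and $(1-\alpha)(v,c)$ does not change $W$.
\item {\em Slack.} Replacing $(v,c)$ by $(v,v)$ when $0<v<c$, or deleting it when $v=0$, does not change $W$.
\end{itemize}

\begin{example}\label{ex:additive}
Let $f$ be non-decreasing, with $f(z)=z$ on $[0,1]$ and $f(z)/z$ non-increasing. Then $W_f=\sum c\,f(v/c)$ is a benchmark, which we call {\em additive}. The social welfare $\SW$ has $f(z)=z$, the liquid welfare $\LW$ has $f(z)=\min\{z,1\}$, and $W_s$ has $f(z)=\min\{z,z^{1/s}\}$. The benchmark $\sqrt{\SW\cdot\LW}$ is not additive. \qed
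\end{example}

For a random variable $Z\ge0$ on a finite probability space with positive point probabilities $\mu_k$, we write $W[Z]$ for the benchmark of the pairs $(\mu_kZ(k),\mu_k)$. By splitting, this depends only on the distribution of $Z$. We will use three consequences of the axioms.
\begin{itemize}
\item[(P1)] Multiplying all values by $\alpha\ge1$ multiplies $W$ by at most $\alpha$. To see this, raise the budgets by the same factor.
\item[(P2)] If $Z'$ stochastically dominates $Z$, then $W[Z]\le W[Z']$. Indeed, the two variables can be coupled on a finite space so that $Z\le Z'$.
\item[(P3)] Let $\PP$ be a profile with $L=\LW(\PP)>0$. Pick its pair $(v,c)$ with probability $\min\{v,c\}/L$, and let $Z_\PP=\max\{1,v/c\}$. Then $W(\PP)=L\cdot W[Z_\PP]$, by the slack and scaling axioms. If $L=0$, then $W(\PP)=0$.
\end{itemize}
Lowering each value to $\min\{v,c\}$, or raising each budget to $\max\{v,c\}$, shows that $\LW\le W\le\SW$.

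Fix two benchmarks $W$ and $W'$. The {\em price of anarchy} $\poa_n(W,W')$ of an auction is the infimum of all $\gamma$ such that
\begin{equation}\label{eq:guarantee}
W(\OO)\le\gamma\, W'(\EE)
\end{equation}
for every instance with $n$ players, the profile $\OO$ of every allocation rule, and the profile $\EE$ of every equilibrium.

We compare this with a much easier task. Call an instance {\em elementary} if there is one item, the players are identically distributed, and all budgets are $1$. The {\em optimal price of stability} $\pos^*_n(W,W')$ is the infimum of all $\gamma$ such that every elementary instance with $n$ players has some mechanism with some equilibrium that satisfies \eqref{eq:guarantee} for all $\OO$. The mechanism may be tailored to the instance and to the benchmarks.

Both quantities will be related to
\begin{equation}\label{eq:R}
R_n(W,W')=\sup\left\{\frac{W[ZT]}{W'[Z]}\;:\;Z\ge1,\quad 0\le T\le n,\quad \Ex[T]\le1\right\},
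\end{equation}
where $(Z,T)$ ranges over finitely supported, possibly correlated, pairs of random variables. We let $R_\infty=\sup_nR_n$. One may think of $Z$ as the value produced by a unit of money, and of $T$ as a redistribution of purchasing power.

\section{Upper bounds for the raffle}\label{sec:upper}
Throughout this section we fix an equilibrium of the raffle. Let $V_t$ and $u_t$ be the expected value and utility of type $t$, so that $0\le u_t\le V_t$. Let $p_j$ be the expected total bid on item $j$, and let $p(S)=\sum_{j\in S}p_j$.

We first show that a player can obtain a share of the value of any bundle, even one that she cannot afford. The idea of bidding a sample of the opposing bids is due to \citet{FFGL13}, and was applied to proportional allocation by \citet{CST16}. We condition and scale the sample so that it always fits the budget.

\begin{lemma}\label{lem:deviation}
For every type $t$, bundle $S$ and amount $0<B\le c_t$,
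$$v_t(S)\le(u_t+B)\left(4+\frac{8p(S)}{B}\right).$$
\end{lemma}

\begin{proof}
Assume $S\ne\varnothing$ and fix $\delta>0$. Let $Q_j$ be $\delta$ plus the total bid of the other players on $j$. Since types are independent, the distribution of $Q=(Q_j)_{j\in S}$ does not depend on $t$. Put $q=p(S)+\delta|S|$. By Markov's inequality, the event $\mathcal{F}=\{\sum_{j\in S}Q_j\le2q\}$ has probability at least $1/2$.

Let $k=\lceil2q/B\rceil$. Consider the deviation that draws an independent vector $Q'$ from the distribution of $Q$ conditioned on $\mathcal{F}$, and bids $Q'_j/k$ on each $j\in S$ and zero elsewhere. It always costs at most $B$. Given $Q$ and $Q'$, it wins each $j\in S$ independently, with probability at least
$$\frac{Q'_j}{Q'_j+kQ_j}\ge\frac1k\cdot\frac{Q'_j}{Q'_j+Q_j}.$$
Let $A$ contain each $j\in S$ independently with probability $Q'_j/(Q'_j+Q_j)$, and color the items of $A$ independently and uniformly with $k$ colors. By monotonicity, the expected value of the deviation is at least that of the first color class. By subadditivity and the symmetry of the colors, this is at least $\Ex[v_t(A)]/k$.

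Conditioned on $\mathcal{F}$, the vectors $Q$ and $Q'$ are independent and identically distributed, so $A$ and $S\setminus A$ have the same distribution. Subadditivity gives $\Ex[v_t(A)\mid\mathcal{F}]\ge v_t(S)/2$. The equilibrium condition now yields $u_t\ge v_t(S)/(4k)-B$. The lemma follows by using $k\le1+2q/B$ and letting $\delta\to0$.
\end{proof}

The next lemma compares the equilibrium with an arbitrary allocation rule, type by type. It does not refer to any benchmark.

\begin{lemma}\label{lem:prices}
Let $V^*_t$ be the expected values under an allocation rule. There are numbers $\theta_t\ge0$ such that
$$\sum_t\pi_t\theta_t\le\sum_t\pi_t\min\{V_t,c_t\}
\qquad\text{and}\qquad
V^*_t\le8V_t+16\max\{1,V_t/c_t\}\,\theta_t\quad\text{for all }t.$$
\end{lemma}

\begin{proof}
Let $\theta_t$ be the expectation of $p(S)$, where $S$ is the random bundle that the rule gives to type $t$. The bundles of different players are disjoint, so $\sum_t\pi_t\theta_t\le p(M)$. Now $p(M)$ is the expected revenue. Since $u_t\ge0$ and budgets are respected, type $t$ pays at most $\min\{V_t,c_t\}$ in expectation. This proves the first inequality.

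Averaging Lemma~\ref{lem:deviation} over $S$ gives $V^*_t\le(V_t+B)(4+8\theta_t/B)$ for all $0<B\le c_t$. The second inequality follows by taking $B=\min\{V_t,c_t\}$ if $V_t>0$, and letting $B\to0$ otherwise.
\end{proof}

We can now prove the upper bound. The idea is to read the numbers $\theta_t$ as a redistribution $T$ of the kind that appears in \eqref{eq:R}.

\begin{theorem}\label{thm:upper}
Let $W$ and $W'$ be any benchmarks. For independent players with subadditive valuations and private budgets, the raffle has $\poa_n(W,W')\le24R_\infty(W,W')$, and the mixed raffle has $\poa_n(W,W')\le48R_n(W,W')$.
\end{theorem}

\begin{proof}
For the raffle, set $N=\infty$ and $U_t=V_t$. For the mixed raffle, set $N=n$ and $U_t=V_t+v_t(M)/n$, which is twice the expected value of type $t$ in that auction. Let $\UU$ consist of the pairs $(\pi_tU_t,\pi_tc_t)$. By (P1), it suffices in both cases to prove
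\begin{equation}\label{eq:goal}
W(\OO)\le24R_N(W,W')\,W'(\UU)
\end{equation}
for the profile $\OO$ of an arbitrary allocation rule.

Let $L=\LW(\UU)$, take $V_t^*$ and $\theta_t$ as in Lemma~\ref{lem:prices}, and define
$$z_t=\max\{1,U_t/c_t\},\qquad
w_t=\min\big\{\min\{U_t,c_t\}+2\theta_t,\;Nc_t\big\},\qquad
d_t=\min\{w_t,c_t\}.$$
We claim that $V^*_t\le8z_tw_t$. If the first term attains the minimum in $w_t$, this follows from Lemma~\ref{lem:prices}, because $V_t\le U_t=z_t\min\{U_t,c_t\}$. Otherwise $N=n$, and $V^*_t\le v_t(M)\le nU_t\le z_t\cdot nc_t$.

Put $D=\sum_t\pi_td_t$ and $G=\sum_t\pi_tw_t$. Since $\min\{U_t,c_t\}\le d_t\le w_t$ and $\sum_t\pi_t\theta_t\le L$, we have
$$L\le D\le G\le3L.$$
If $L=0$, then all $V^*_t$ are zero and there is nothing to prove. So assume $L>0$.

Whenever $d_t<c_t$, we have $w_t=d_t$ and $U_t<c_t$, and hence $z_t=1$. The slack axiom therefore allows us to replace every pair $(\pi_tz_tw_t,\pi_tc_t)$ by $(\pi_tz_tw_t,\pi_td_t)$, deleting it if $d_t=0$. Together with the claim and (P1), this gives
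\begin{equation}\label{eq:reduced}
W(\OO)\le8\,W\big(\{(\pi_tz_tw_t,\pi_td_t):d_t>0\}\big).
\end{equation}
Now pick a type $t$ with probability $\pi_td_t/D$, and let
$$Z=z_t,\qquad T=\frac DG\cdot\frac{w_t}{d_t}.$$
Then $Z\ge1$, $\Ex[T]=1$, and $T\le w_t/d_t=\max\{1,w_t/c_t\}\le N$. By \eqref{eq:reduced}, scaling and (P1),
$$W(\OO)\le8D\cdot W\!\left[\tfrac GD\,ZT\right]\le8G\cdot W[ZT]\le24L\cdot R_N(W,W')\,W'[Z].$$

It remains to compare $Z$ with the variable $Z_\UU$ of (P3). A type with $z_t>1$ has probability $\pi_tc_t/D$ in the definition of $Z$, and probability $\pi_tc_t/L\ge\pi_tc_t/D$ in that of $Z_\UU$. Both variables equal $1$ on all other types. Hence $Z_\UU$ stochastically dominates $Z$, and (P2) and (P3) give $L\cdot W'[Z]\le W'(\UU)$. This proves \eqref{eq:goal}.
\end{proof}

Since $\LW[ZT]\le1=\LW[Z]$ whenever $Z\ge1$, a special case is that the raffle satisfies
\begin{equation}\label{eq:liquid}
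\LW(\OO)\le24\,\LW(\EE).
\end{equation}

\begin{remark}\label{rem:existence}
The raffle is discontinuous at zero bids, so an exact equilibrium may fail to exist. This is easily repaired. Let the seller place her own bid $\eta>0$ on each item, and keep the items that she wins. Payoffs are then continuous on the compact sets of affordable bids, and an equilibrium exists by the theorem of \citet{G52}. With $\eta$ included in $p_j$, the only change in the two lemmas is an extra term $m\eta$ in the bound on $\sum_t\pi_t\theta_t$.

Write $L_0=\sum_t\pi_t\min\{V_t,c_t\}$. Lemma~\ref{lem:prices} implies $\min\{V^*_t,c_t\}\le8\min\{V_t,c_t\}+16\theta_t$, and so $\LW(\OO)\le24L_0+16m\eta$. If $m\eta$ is at most $1/40$ of the optimal liquid welfare, it follows that $m\eta\le L_0$, and hence $G\le5L$. Theorem~\ref{thm:upper} then holds with constants $40$ and $80$.
\end{remark}

\section{Lower bounds for all mechanisms}\label{sec:lower}
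We now show that every pair $(Z,T)$ in \eqref{eq:R} yields a hard elementary instance. The following lemma is a Bayesian version of a folklore argument recorded by \citet{DP14}.

\begin{lemma}\label{lem:pooling}
Consider an elementary instance in which every type has value at least $n$, and an equilibrium of any mechanism. Let $\bar x_i$ be the largest winning probability among the types of player $i$. Then $\sum_i\bar x_i\le2$.
\end{lemma}

\begin{proof}
Let type $t$ of player $i$ have value $a_t\ge n$, winning probability $x_t$, and expected payment $q_t\le1$. All types have the same budget, so $t$ can imitate the type that attains $\bar x_i$. Thus $a_tx_t-q_t\ge a_t\bar x_i-1$, which implies
$$\bar x_i\le x_t+\frac{1-q_t}{n}.$$
Average over the types of $i$ and sum over the players. The terms $x_t$ contribute at most $1$, as there is one item. The remaining terms contribute at most $1$, as there is no deficit.
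\end{proof}

\begin{theorem}\label{thm:lower}
For all benchmarks $W,W'$ and every $n$, we have $\pos^*_n(W,W')\ge R_n(W,W')/6$.
\end{theorem}

\begin{proof}
Fix $(Z,T)$ as in \eqref{eq:R}. The type of player $i$ is an independent copy $(Z_i,T_i)$ of this pair, her value for the item is $nZ_i$, and her budget is $1$.

Consider the rule that marks each player $i$ independently with probability $T_i/n$, and gives the item to a uniformly random marked player. The expected number of marked opponents of a player is at most $1$. By Jensen's inequality, she wins with probability at least $1/2$ when marked. Her expected value given her type is therefore at least $Z_iT_i/2$. Merging the corresponding pairs of the $n$ players by the splitting axiom, and using (P1), we get
$$W(\OO)\ge n\,W[ZT/2]\ge\frac n2\,W[ZT].$$

Next, take any equilibrium of any mechanism, and let $\alpha_i=\max\{1,n\bar x_i\}$. By Lemma~\ref{lem:pooling}, $\sum_i\alpha_i\le3n$. For each type of player $i$, raise the expected value to $\alpha_iZ_i$ and the budget to $\alpha_i$. The pairs of player $i$ are now those that define $W'[Z]$, scaled by $\alpha_i$. Merging across the players gives
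$$W'(\EE)\le\Big(\sum_i\alpha_i\Big)W'[Z]\le3n\,W'[Z].$$
Hence \eqref{eq:guarantee} requires $\gamma\ge W[ZT]/(6W'[Z])$, and we take the supremum over $(Z,T)$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give our main result.

\begin{corollary}\label{cor:main}
For independent players with subadditive valuations and private budgets, and for all benchmarks $W,W'$ and every $n$, the mixed raffle satisfies
$$\poa_n(W,W')\le288\cdot\pos^*_n(W,W').$$
The raffle satisfies $\sup_n\poa_n(W,W')\le144\cdot\sup_n\pos^*_n(W,W')$.
\end{corollary}

Auctions that always select the highest bidder do not have this property.

\begin{example}
Suppose that bids cannot exceed budgets, the highest bidder wins, and payments lie between zero and the bid. Let $n$ players have value $n$ for one item. One has budget $2$ and the others have budget $1$. The first can secure utility $n-2$, so at equilibrium she wins with probability at least $1-2/n$. The others then have total expected value at most $2$, and $\LW(\EE)\le4$. The uniform lottery has $\LW(\OO)=n$. This does not contradict the bound of \citet{V20}, where the optimum is deterministic. \qed
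\end{example}

We close this section with the other way of scoring a random outcome, used by \citet{AFGR17} for the liquid welfare. The {\em realized score} applies $W$ to the players' realized values and budgets, and then takes the expectation. Under this convention, nothing essentially stronger than the liquid welfare can be approximated.

\begin{theorem}\label{thm:realized}
Let $W$ be a benchmark. Either $W\le C\cdot\LW$ for some constant $C$, or for every $n\ge2$ there is an elementary instance in which the optimal realized score is at least $n/6$ times that of every equilibrium of every mechanism.
\end{theorem}

\begin{proof}
Let $g(z)=W(\{(z,1)\})$. If $g$ is bounded by $C$, then (P2) and (P3) give $W\le C\cdot\LW$. Otherwise, choose $a>n$ with $g(a)\ge n\,g(n)$. Let each player have value $a$ with probability $1/n$, and value $n$ otherwise. Some player has value $a$ with probability at least $1/2$, so the optimal realized score is at least $g(a)/2$. By Lemma~\ref{lem:pooling}, at equilibrium the item goes to such a player with probability at most $\sum_i\bar x_i/n\le2/n$. The realized score is thus at most $g(n)+2g(a)/n\le3g(a)/n$.
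\end{proof}

\section{The strongest benchmarks}\label{sec:strongest}
We return to expected values, and determine how large a benchmark can be if the ratio is to be independent of $n$. The next lemma contains the two calculations that we need.

\begin{lemma}\label{lem:ladder}
Let $s\ge1$ be an integer.
\begin{itemize}
\item[(a)] $R_\infty(W_{s+1},W_s)\le1$.
\item[(b)] Suppose that a benchmark $W$ satisfies $W[X^s]\le C$ for every finitely supported $X\ge1$ with $\Ex[X]\le2$. Then $W\le C\cdot W_s$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), let $Z\ge1$, $T\ge0$ and $\Ex[T]\le1$. By the inequality of arithmetic and geometric means,
$$W_{s+1}[ZT]\le\Ex\big[(ZT)^{1/(s+1)}\big]\le\frac{s\,\Ex[Z^{1/s}]+\Ex[T]}{s+1}\le\Ex[Z^{1/s}]=W_s[Z].$$

For (b), by (P3) it suffices to show $W[Z]\le C\cdot W_s[Z]$ for $Z\ge1$. Put $a=W_s[Z]=\Ex[Z^{1/s}]\ge1$. Using an independent coin, let $X=Z^{1/s}$ with probability $1/a$, and $X=1$ otherwise. Then $\Ex[X]\le2$. In the profile of $X^s$, lower to zero the values that arise from the second outcome of the coin, and delete these pairs. What remains is the profile of $Z$ scaled by $1/a$. Hence $W[Z]/a\le W[X^s]\le C$.
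\end{proof}

We first consider the comparison of \citet{ST13}, in which the equilibrium is credited with its full social welfare. Here there is a single strongest benchmark, up to constants, namely $W_2=\sum\min\{v,\sqrt{vc}\}$.

\begin{theorem}\label{thm:geometric}
For all integers $s,n\ge1$, the raffle has $\poa_n(W_{s+1},W_s)\le24$. In particular, $\poa_n(W_2,\SW)\le24$. Conversely, if a benchmark $W$ has $\pos^*_n(W,\SW)\le\gamma$ for all $n$, then $W\le24\gamma\cdot W_2$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} and Lemma~\ref{lem:ladder}(a). For the converse, Theorem~\ref{thm:lower} gives $R_\infty(W,\SW)\le6\gamma$. Let $X\ge1$ and $\Ex[X]\le2$. Taking $Z=X$ and $T=X/2$ in \eqref{eq:R}, we obtain
$$W[X^2]\le2\,W[X\cdot X/2]\le12\gamma\,\Ex[X]\le24\gamma,$$
and Lemma~\ref{lem:ladder}(b) applies.
\end{proof}

Next, we use the same benchmark on both sides. For $\rho>1$, define
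$$W^{(\rho)}=\min_{s=1,2,\dots}\rho^{\,s-1}W_s.$$
The minimum exists because $W_s\ge\LW$, and $W^{(\rho)}$ inherits the normalization and the four axioms.

\begin{theorem}\label{thm:strongest}
For every $\rho>1$ and every $n$, the raffle has $\poa_n(W^{(\rho)},W^{(\rho)})\le24\rho$. Conversely, if a benchmark $W$ has $\pos^*_n(W,W)\le\gamma$ for all $n$, where $\gamma\ge1$, then $W\le\rho\cdot W^{(\rho)}$ for $\rho=12\gamma$.
\end{theorem}

\begin{proof}
Let $(Z,T)$ be as in \eqref{eq:R}, and let $s$ attain the minimum in $W^{(\rho)}[Z]$. By Lemma~\ref{lem:ladder}(a),
$$W^{(\rho)}[ZT]\le\rho^sW_{s+1}[ZT]\le\rho^sW_s[Z]=\rho\,W^{(\rho)}[Z].$$
Theorem~\ref{thm:upper} gives the first statement.

For the converse, Theorem~\ref{thm:lower} gives $R_\infty(W,W)\le\rho/2$. If $X\ge1$ and $\Ex[X]\le2$, then for every integer $k\ge0$,
$$W[X^{k+1}]\le2\,W[X^k\cdot X/2]\le\rho\,W[X^k].$$
Since $W[1]=1$, induction yields $W[X^s]\le\rho^s$. By Lemma~\ref{lem:ladder}(b), $W\le\rho^sW_s$ for every $s$.
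\end{proof}

For additive benchmarks, $R_n$ reduces to a maximization over two numbers.

\begin{theorem}\label{thm:additive}
Let $W_f$ and $W_g$ be additive benchmarks, and let
$$\phi_n=\sup_{z\ge1,\;1\le\tau\le n}\frac{f(\tau z)}{\tau+g(z)}.$$
Then $\phi_n\le R_n(W_f,W_g)\le3\phi_n$.
\end{theorem}

\begin{proof}
Let $(Z,T)=(z,\tau)$ with probability $1/\tau$, and $(Z,T)=(1,0)$ otherwise. Then $\Ex[f(ZT)]=f(\tau z)/\tau$ and $\Ex[g(Z)]\le1+g(z)/\tau$, which gives the first inequality.

For the second, any pair in \eqref{eq:R} satisfies $f(ZT)\le f(Z\max\{1,T\})\le\phi_n(1+T+g(Z))$. Take expectations, and use $\Ex[T]\le1\le\Ex[g(Z)]$.
\end{proof}

For instance, with $W_s$ on both sides we get $\phi_n=n^{1/s}$, so the best possible ratio is $\Theta(n^{1/s})$. No positive power of $v/c$ can therefore be approximated within a constant. The boundary lies between the powers and the logarithms.

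\begin{corollary}\label{cor:growth}
For an additive benchmark $W_f$, the following are equivalent:
\begin{itemize}
\item[(i)] $\pos^*_n(W_f,W_f)$ is bounded in $n$;
\item[(ii)] $\poa_n(W_f,W_f)$ of the raffle is bounded in $n$;
\item[(iii)] $f(\tau z)\le C(\tau+f(z))$ for some constant $C$ and all $\tau,z\ge1$.
\end{itemize}
These conditions imply $f(z)\le\exp(O(\sqrt{\ln z}))$ as $z\to\infty$. For every fixed $k>0$, they hold when $f(z)=\min\{z,\exp(k\sqrt{\ln z})\}$ for $z\ge1$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:additive}, (iii) says that $R_\infty(W_f,W_f)$ is finite. Thus (iii) implies (ii) by Theorem~\ref{thm:upper}, and implies (i) by Remark~\ref{rem:existence}. Also, (i) implies (iii) by Theorem~\ref{thm:lower}.

To see that (ii) implies (iii), take the instance in the proof of Theorem~\ref{thm:lower} with $n\ge2$, and double all values. It is an equilibrium of the raffle for every type to bid $1$: a player's utility is concave in her bid, and its derivative at $1$ is $2Z_i(n-1)/n-1\ge0$. This equilibrium has $W_f(\EE)=nW_f[2Z]\le2nW_f[Z]$, while the marking rule has $W_f(\OO)\ge nW_f[ZT]$. Hence $\poa_n\ge R_n/2$.

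Under (i), Theorem~\ref{thm:strongest} gives $f(z)\le\rho^sz^{1/s}$ for a constant $\rho$ and all $s$. Taking $s=\lceil\sqrt{\ln z}\,\rceil$ proves the growth bound.

For the last statement, let $y=\max\{\ln\tau,k\sqrt{\ln z}\}$. Then $\ln(\tau z)\le y+y^2/k^2\le(y/k+k/2)^2$, so $f(\tau z)\le e^{k^2/2}e^y$. Since $k\sqrt{\ln z}\le\ln z+k^2/4$, we also have $e^y\le e^{k^2/4}\max\{\tau,f(z)\}$. This proves (iii).
\end{proof}

\section{Known budgets and independent items}\label{sec:known}
For the social welfare on both sides, the best worst-case ratio is $\Theta(n)$. It is then more informative to compare an auction with the best mechanism for the given prior. In this section we do so under three additional assumptions:
\begin{itemize}
\item All types of player $i$ have the same budget $c_i$.
\item The items are independent, in the sense of \citet{RW15}: a type $t=(t_1,\dots,t_m)$ has independent coordinates, and $v_t(S)$ depends only on $(t_j)_{j\in S}$.
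\item For some $K\ge1$, every player $i$ has $\Pr[v_t(M)>Kc_i]\le1/4$.
\end{itemize}
There is no bound on the values in the exceptional event, which may account for almost all of the welfare.

A {\em weighted raffle} has a weight $\omega_{ij}\ge0$ for every player and item. Players pay their bids, and item $j$ is drawn in proportion to the weighted bids $\omega_{ij}b_{ij}$. An item whose weights are all zero is sold as in the ordinary raffle. The proof below separates typical values from exceptionally large single-item values, as in the core-tail method used for revenue by \citet{RW15} and others.

\begin{theorem}\label{thm:prior}
Under the assumptions above, let $\OO$ be the profile of any equilibrium of any mechanism with non-negative payments. There are weights such that, for every equilibrium profile $\EE$ of the raffle and $\EE'$ of the weighted raffle,
$$\SW(\OO)\le(2K+6)\big(216\,\SW(\EE)+12\,\SW(\EE')\big).$$
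If the players are identically distributed with a common budget, then $\SW(\OO)\le456(K+3)\,\SW(\EE)$.
\end{theorem}

\begin{proof}
We first consider one player and omit her index. Let $S_t$ be the random bundle of type $t$ in the given mechanism, $V^*_t$ its expected value, and $x_j(t)=\Pr[j\in S_t]$. Define
$$\bar x_j=\max_tx_j(t),\qquad y_j=\bar x_j\,v_t(j),\qquad Y=\max_jy_j,\qquad H_t(J)=\max_{t'}\Ex\big[v_t(S_{t'}\cap J)\big].$$
The function $H_t$ is monotone and subadditive, $H_t(J)$ depends only on $(t_j)_{j\in J}$, and $H_t(\{j\})=y_j$. Write $H=H_t(M)$. Any type can imitate any other and payments lie in $[0,c]$, so
\begin{equation}\label{eq:imitate}
V^*_t\le H\le V^*_t+c.
\end{equation}
Put $A=(2K+6)c$. We will bound $\Ex[V^*_t]$ by a liquid part and by $\Ex[(Y-A)^+]$, and then show that the weighted raffle covers the latter.

\medskip\noindent{\em Splitting the welfare.}
We use the stopping argument of \citet{HJ74}. Suppose that $H>3a$ and $Y\le a$, and let $j$ be the first index with $H_t(\{1,\dots,j\})>a$. Then $H_t(\{1,\dots,j\})\le2a$, and so $H_t(\{j+1,\dots,m\})>a$. The last event has probability at most $\Pr[H>a]$, and is independent of $j$ being the first such index. Summing over $j$,
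$$\Pr[H>3a]\le\Pr[Y>a]+\Pr[H>a]^2.$$
For $a\ge A$ we have $\Pr[H>a]\le1/4$, since $H\le v_t(M)$. Integrating over $a\ge A$ gives
$$\Ex[(H-3A)^+]\le3\,\Ex[(Y-A)^+]+\tfrac34\,\Ex[(H-A)^+].$$
Substituting $\Ex[(H-A)^+]\le\Ex[(H-3A)^+]+2A\Pr[H>A]$ and rearranging, we get
$$\Ex[(H-3A)^+]\le12\,\Ex[(Y-A)^+]+6A\Pr[H>A].$$
By \eqref{eq:imitate}, $H>A$ implies $V^*_t>c$, so $c\Pr[H>A]\le\Ex[\min\{V^*_t,c\}]$. Moreover, $V^*_t\le(3A/c)\min\{V^*_t,c\}+(H-3A)^+$. Therefore,
\begin{equation}\label{eq:split}
\Ex[V^*_t]\le9(2K+6)\,\Ex[\min\{V^*_t,c\}]+12\,\Ex[(Y-A)^+].
\end{equation}

\medskip\noindent{\em Large values are rare.}
Call a type {\em high} for $j$ if $y_j\ge(2K+2)c$. If such a type also has $v_t(M\setminus\{j\})\le Kc$, then subadditivity and \eqref{eq:imitate} give
$$x_j(t)v_t(j)+Kc\ge V^*_t\ge y_j-c,$$
and hence $x_j(t)\ge\bar x_j/2$. The condition on $M\setminus\{j\}$ is independent of $t_j$ and has probability at least $3/4$. It follows that $\bar x_j\Pr[t\text{ is high for }j]\le\frac83\Ex[x_j(t)]$. Item $j$ is allocated at most once, so, restoring the player index,
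\begin{equation}\label{eq:rare}
\sum_i\bar x_{ij}\Pr[\text{the type of }i\text{ is high for }j]\le3.
\end{equation}

\medskip\noindent{\em The weighted raffle.}
Set $\omega_{ij}=\bar x_{ij}/c_i$, and consider any equilibrium and any item $j$ with a positive weight. No bid of player $i$ exceeds $c_i$, so by \eqref{eq:rare} the high types contribute at most $3$ to the expected total weighted bid on $j$.

Every equilibrium bid on $j$ is at most $v_t(j)$ times its probability of winning $j$. Otherwise, by subadditivity, withdrawing it would be profitable. So a type that is not high has a weighted bid of at most $2K+2$ times its winning probability, and these types contribute at most $2K+2$ in total. The expected total weighted bid is thus at most $2K+5$.

By Jensen's inequality, if player $i$ bids $c_i$ on $j$ alone, she wins it with probability at least $\bar x_{ij}/(2K+6)$. This is trivially true also when $\bar x_{ij}=0$. She can choose the best $j$ or abstain, so her equilibrium utility is at least
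$$\left(\frac{Y_i}{2K+6}-c_i\right)^+=\frac{(Y_i-A_i)^+}{2K+6}.$$
Hence $\sum_i\Ex[(Y_i-A_i)^+]\le(2K+6)\,\SW(\EE')$. Summing \eqref{eq:split} over the players and using $\LW(\OO)\le24\,\SW(\EE)$, which follows from \eqref{eq:liquid}, proves the first statement.

If the players are identically distributed, replace the given mechanism by one that asks for their types, permutes the players uniformly at random, and simulates the equilibrium. Truthful reporting is an equilibrium with the same social welfare. Now $\omega_{ij}$ does not depend on $i$, so the weighted raffle is the ordinary one, and we may take $\EE'=\EE$.
\end{proof}

\section{Conclusions and possible extensions}\label{sec:open}
For independent subadditive players and benchmarks that satisfy our four axioms, we determined the best worst-case guarantee up to a constant, and showed that one simple auction attains it in every case. When realized values are scored, no benchmark essentially stronger than the liquid welfare admits a constant ratio. When expected values are scored, much stronger benchmarks do.

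Several questions remain. We did not optimize the constants in Corollary~\ref{cor:main}. What is the smallest factor that a single auction must lose against mechanisms designed for each benchmark separately? The upper bound uses independence across players, and it would be interesting to know whether any one auction is near-optimal for all benchmarks when types are correlated. Finally, our axioms exclude objectives that give different weights to different players, or that reward equality among players whose budgets are slack. Can such objectives be handled by raffles in which the price of a bid is non-linear?

\end{document}
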